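# Integer and Fractional Covers with Arbitrary Costs: Sharp Bounds in the Number of Variables and the Column Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas proved that in an unweighted set covering problem with $n$ variables, the ratio of the integer to the fractional optimum is at most $B(n)=\frac1n\lfloor\frac{n+1}{2}\rfloor\lceil\frac{n+1}{2}\rceil$. We show that this bound holds for all nonnegative costs, and we find all cases of equality for $n\ge3$. For covering integer programs with integer data and constraint coefficients between $0$ and $\alpha$, the best possible bound is $\alpha B(n)$. We then determine the largest ratio for set covering problems with $n$ variables and column sums at most $d\ge3$. With or without costs, it is $n\psi(\frac{\ln d}{n})+O(\ln\ln d)$, uniformly in $n$, for an explicit function $\psi$. When $d=e^{tn}$ with $0<t<\ln2$ fixed and $n$ large, this is smaller by a constant factor than both $B(n)$ and the classical bound $1+\ln d$.

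---

The weighted set covering problem and its fractional relaxation are

$$(C)\qquad z_C=\min\{cx \mid Ax\ge \mathbf 1,\ x\text{ binary}\},$$

$$(F)\qquad z_F=\min\{cx \mid Ax\ge \mathbf 1,\ x\ge0\}.$$

Here $A=(a_{ij})$ is an $m\times n$ 0-1 matrix without zero rows, and $c\ge0$. The problem is *unweighted* if $c=\mathbf 1$. We assume $z_F>0$ whenever we speak of the ratio $z_C/z_F$. Rows and binary vectors are identified with subsets of $N=\{1,\dots,n\}$, so a *cover* is a set meeting every row. For a vector $v$ and $S\subseteq N$, we write $v(S)=\sum_{j\in S}v_j$.

Suppose that every column sum of $A$ is at most $d$. The analysis of the greedy heuristic by Johnson [7] and Lovász [9], extended to costs by Chvátal [5], gives

$$z_C/z_F\le 1+\ln d. \tag{1}$$

(Zero costs are covered by continuity.) Lower-order refinements involving the number of rows are due to Slavík [12] and Srinivasan [13]. If $n$ is unrestricted, little can be gained: de A. Moreira and Kohayakawa [10] obtain ratios of at least $\ln d-12\ln\ln d$ for large $d$. For unit costs and $d=3$, Berger and Holzman [3] recently found the exact worst case, $3/2$. Other bounds involve the largest row sum [11], or the packing number together with $m$ and $n$ [1].

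Balas [2] bounded the ratio by a function of $n$ alone. For unweighted problems he proved

$$z_C/z_F\le B(n):=\frac1n\left\lfloor\frac{n+1}{2}\right\rfloor\left\lceil\frac{n+1}{2}\right\rceil, \tag{2}$$

and he gave a heuristic with this guarantee. The matrix $A^r$ whose rows are all the $r$-subsets of $N$ has $z_C=n-r+1$ and $z_F=n/r$. It therefore attains (2) for $r=\lfloor\frac{n+1}2\rfloor$ and for $r=\lceil\frac{n+1}2\rceil$. His proof rests on the fact that all sets of a given size cost the same. Simulating costs by copies of columns does not preserve $n$.

In this paper we strengthen (2) in two ways. First, we prove it for arbitrary nonnegative costs, describe the extremal problems, and extend it to covering integer programs (Theorem 2). Second, we replace (1) and (2) by one estimate in $n$ and $d$, which is asymptotically exact whenever both parameters tend to infinity (Theorems 3 and 4). We know of no earlier proof of either result.

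We begin with an inequality in which no matrix appears. It may be read as a version of Lehman's width-length inequality [8] that holds for every clutter, at the price of the factor $B(n)$.

**Theorem 1.** *Let $c,x\in\mathbb R^n_+$ and $P,Q>0$. Suppose that*

$$c(S)\ge P\quad\text{or}\quad x(N\setminus S)\ge Q\qquad\text{for every }S\subseteq N. \tag{3}$$

*Then $cx\ge PQ/B(n)$. If $n\ge3$ and equality holds, then $c$ and $x$ are both constant vectors.*

**Proof.** We use induction on $n$. Note that

$$B(2k)=\frac{k+1}{2},\qquad B(2k-1)=\frac{k^2}{2k-1}.$$

Taking $S=N$ and $S=\emptyset$ gives $c(N)\ge P$ and $x(N)\ge Q$, which settles $n=1$. For $n=2$, the two singletons show that one of the following holds: $c_1,c_2\ge P$; or $x_1,x_2\ge Q$; or $c_j\ge P$ and $x_j\ge Q$ for some $j$. In each case $cx\ge PQ$.

Let $n\ge3$ and $j\in N$. If $c_j<P$, then the restrictions of $c$ and $x$ to $N\setminus\{j\}$ satisfy (3) with thresholds $P-c_j$ and $Q$, as one sees by applying (3) to $S\cup\{j\}$. Induction gives the first of the inequalities

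$$cx\ge c_jx_j+\frac{(P-c_j)Q}{B(n-1)},\qquad cx\ge c_jx_j+\frac{P(Q-x_j)}{B(n-1)}. \tag{4}$$

That inequality is trivial if $c_j\ge P$, and the second follows by symmetry.

Put $k=\lfloor n/2\rfloor$ and $T=k+1$. After scaling $c$ and $x$ separately, we may assume $P=Q=T$. Write

$$u_j=\min\{c_j,x_j\},\qquad v_j=\max\{c_j,x_j\},\qquad w_j=c_jx_j.$$

*Case 1: $n=2k+1$.* Here $B(n-1)=T/2$, so (4) gives

$$cx\ge w_j+2(T-u_j)\ge (u_j-1)^2+2k+1\ge 2k+1=T^2/B(n).$$

Equality forces $u_j=1$ and $w_j=u_j^2$. Hence $c_j=x_j=1$ for every $j$.

*Case 2: $n=2k$ with $k\ge2$.* Here $T^2/B(n)=2T$. We assume $cx\le2T$, and show that $cx=2T$ and that $c$ and $x$ are constant. Let

$$\eta=1-\frac1{k^2}\ge\frac34,\qquad \beta=\frac{T}{B(n-1)}=1+\frac1k+\eta\le\frac94.$$

Since $(\beta-2)T=\eta$, inequalities (4) yield

$$w_j+\eta\le\beta u_j\qquad(j\in N). \tag{5}$$

In particular $u_j>0$. Multiplying (5) by $v_j$ gives $v_j\le f(w_j)$, where $f(w)=\beta w/(w+\eta)$. The function $f$ is strictly increasing and strictly concave, and $f(T/k)=T/k$. The mean of the $w_j$ is at most $T/k$, so Jensen's inequality gives

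$$c(N)\le 2T,\qquad x(N)\le2T.$$

If $c(N)=2T$, then $c_j=w_j=T/k$ for all $j$. Thus $x=\mathbf 1$ and $cx=2T$, as required. The case $x(N)=2T$ is symmetric. It remains to derive a contradiction from

$$c(N)<2T,\qquad x(N)<2T. \tag{6}$$

By (5), $u_j\le v_j\le\beta-\eta/u_j\le\beta-\eta/v_j$. Hence both $u_j$ and $v_j$ satisfy $t^2-\frac94t+\frac34\le0$, and so

$$\tfrac25<c_j,\ x_j<2. \tag{7}$$

Furthermore,

$$v_j-u_j\le\beta-\frac{\eta}{u_j}-u_j\le\beta-2\sqrt\eta=\frac1k+(1-\sqrt\eta)^2\le\frac{25}{24k},$$

because $(1-\sqrt\eta)^2=k^{-4}(1+\sqrt\eta)^{-2}\le 1/(3k^4)\le1/(24k)$. It follows that

$$(c_j-1)(x_j-1)\ge-\frac{(c_j-x_j)^2}{4}\ge-\left(\frac{25}{48k}\right)^2. \tag{8}$$

Put $y=(c+x)/2$, and number the indices so that $y_1\ge\dots\ge y_n$. Let $O$ be the set of odd indices and $E$ the set of even indices, so that $y(O)\ge y(E)$. We claim that $y(O)\ge T$.

If $c(O)\ge T$, then $c(E)<T$ by (6), and (3) with $S=E$ gives $x(O)\ge T$. Otherwise, (3) with $S=O$ gives $x(E)\ge T$. Then $x(O)<T$ by (6), and (3) with $S=E$ gives $c(E)\ge T$, so $y(E)\ge T$. This proves the claim.

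Since $2y_{2i+1}\le y_{2i}+y_{2i+1}$, we obtain

$$2y_1+\sum_{j=2}^{n-1}y_j\ge2y(O)\ge 2T.$$

Using $n+2=2T$, we conclude that

$$(2-c_1)(2-x_1)+\sum_{j=2}^{n-1}(c_j-1)(x_j-1)+c_nx_n
=cx-2\Big(2y_1+\sum_{j=2}^{n-1}y_j\Big)+n+2\le0 .$$

But by (7) and (8), the left-hand side exceeds

$$\frac4{25}-\frac{2k-2}{k^2}\left(\frac{25}{48}\right)^2\ge\frac4{25}-\frac12\left(\frac{25}{48}\right)^2>0,$$

a contradiction. ∥

**Theorem 2.**

*(a) For every $c\ge0$, we have $z_C\le B(n)z_F$. If $n\ge3$ and $z_F>0$, equality holds if and only if all costs are equal and the inclusion-minimal rows of $A$ are those of $A^r$, with $r=\lfloor\frac{n+1}2\rfloor$ or $r=\lceil\frac{n+1}2\rceil$.*

*(b) Let $\alpha$ be a positive integer, let $M$ be a matrix with $n$ columns and entries in $\{0,1,\dots,\alpha\}$, and let $c\ge0$. Let $b$ and $u$ be integer vectors, where components of $u$ may be infinite. If the linear program*

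$$z_L=\min\{cx\mid Mx\ge b,\ 0\le x\le u\}$$

*is feasible, then it has an integer feasible solution of cost at most $\alpha B(n)z_L$. The factor $\alpha B(n)$ is best possible for all $n$ and $\alpha$.*

**Proof.** We first prove (b). Let $\bar x$ be optimal, and put $\xi=\bar x-\lfloor\bar x\rfloor$. Call $S\subseteq N$ *admissible* if $\xi(N\setminus S)<1/\alpha$. The set $N$ is admissible.

Given an admissible $S$, round $\bar x$ up on $S$ and down elsewhere. The bounds $0\le x\le u$ are preserved. Each component of $M\bar x$ decreases by less than $1$ and becomes an integer, so the rounded vector is feasible. Its cost is at most $c\lfloor\bar x\rfloor+c(S)$.

Let $P$ be the least cost of an admissible set. If $P>0$, then $c$ and $\xi$ satisfy (3) with $Q=1/\alpha$. Hence $P\le\alpha B(n)\,c\xi$, which is also true if $P=0$. We obtain an integer solution of cost at most

$$c\lfloor\bar x\rfloor+\alpha B(n)\,c\xi\le\alpha B(n)z_L .$$

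For sharpness, take $M=\alpha A^r$ with $r=\lfloor\frac{n+1}2\rfloor$, and $b$, $c$, $u$ equal to all-ones vectors. The integer optimum is $n-r+1$, while $z_L=n/(\alpha r)$.

The inequality in (a) is the case $\alpha=1$, $b=\mathbf 1$. Suppose that equality holds, with $n\ge3$ and $z_F>0$, and let $x$ be optimal for $(F)$. Any set $S$ with $x(N\setminus S)<1$ meets every row, so (3) holds with $P=z_C$ and $Q=1$. By Theorem 1, both $c$ and $x$ are constant. We may thus assume $c=\mathbf 1$ and $x=t\mathbf 1$.

Put $r=n-z_C+1$. No set of size $z_C-1$ is a cover, so every $r$-set contains a row. Hence $t\ge1/r$, and

$$B(n)=\frac{z_C}{nt}\le\frac{r(n-r+1)}{n}\le B(n).$$

Therefore $r$ has one of the two stated values, and $t=1/r$. Every row then has at least $r$ elements, so the minimal rows are exactly the $r$-sets. The converse follows from the values of $z_C$ and $z_F$ for $A^r$. ∥

For integer costs, the proof yields a rounding procedure that uses $O(n^2)$ arithmetic operations once $\bar x$ is known. Apply the following to $x=\xi$, $P=\lfloor\alpha B(n)c\xi\rfloor+1$ and $Q=1/\alpha$, so that $cx<PQ/B(n)$.

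If $n\le2$, enumerate the subsets. Otherwise, if one of the inequalities (4) fails for some $j$, put $j$ into $S$ (first inequality) or into its complement (second inequality). Reduce the corresponding threshold and recurse; the strict inequality persists for $n-1$. If all of (4) hold, then the proof of Theorem 1 shows that $n$ is even and that $O$ or $E$ violates (3), and we use that set. The result is an admissible set of cost at most $\alpha B(n)c\xi$.

We now return to $(C)$ and take the column sums into account. For $0\le s\le\frac12$, let

$$\varphi(s)=(1-2s)\ln(1-2s)-2(1-s)\ln(1-s)=\sum_{k\ge2}\frac{2^k-2}{k(k-1)}s^k=s^2+s^3+\frac76s^4+\cdots,$$

with $0\ln0=0$. This function increases from $0$ to $\ln2$. Define $\psi$ by

$$\psi(\varphi(s))=s^2\quad(0\le s\le\tfrac12),\qquad \psi(t)=0\quad(t\le0),\qquad\psi(t)=\tfrac14\quad(t\ge\ln2).$$

The series shows that $r\mapsto\varphi(\sqrt r)$ is convex with derivative at least $1$. Thus $\psi$ is nondecreasing and 1-Lipschitz, and it is concave on $[0,\infty)$. The series also gives $s^2\le\varphi(s)\le s^2+8(\ln2-\frac14)s^3\le s^2+4s^3$. Consequently

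$$t-4t^{3/2}\le\psi(t)\le t\qquad(t\ge0), \tag{9}$$

where for $t>\ln2$ the left-hand side is negative.

The function $\varphi$ is the exponent of the classical counting bound for Turán systems (see [6]), which corresponds to equal costs and a constant fractional cover. Our task is to show that unequal costs and nonconstant fractional covers are essentially no worse. We use randomized rounding followed by repair of the uncovered rows, a standard scheme (see [4]). In place of the expected cost of the random set, we estimate the exponentially small probability that it is unusually cheap. This is done by a change of measure, as in lower bounds for large deviations.

For the next two lemmas, fix $0<s<\frac12$ and put

$$g_0=\ln\frac{1-s}{1-2s},\qquad\lambda=\frac{g_0}{s},\qquad\kappa=\lambda s^2-\varphi(s)=(1-s)g_0+\ln(1-s). \tag{10}$$

**Lemma 1.** *We have $\kappa\ge0$, and for all $g,h\ge0$,*

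$$e^{-h}+(1-e^{-h})e^{-g}\ge e^{-\kappa-gh/\lambda}. \tag{11}$$

**Proof.** The left-hand side equals $1-(1-e^{-g})(1-e^{-h})$. The function $t\mapsto\ln(1-e^{-e^t})$ is concave, since its derivative $e^t/(e^{e^t}-1)$ is decreasing. Hence $(1-e^{-g})(1-e^{-h})\le(1-e^{-v})^2$ for $v=\sqrt{gh}$. This is also true when $gh=0$. It therefore suffices to prove

$$F(v):=v-\ln(2-e^{-v})-v^2/\lambda\le\kappa\qquad(v\ge0).$$

We have

$$\tfrac12F'(v)=\frac{1-e^{-v}}{2-e^{-v}}-\frac v\lambda.$$

This function is concave, because its first term is the increasing concave function $t/(1+t)$ of $t=1-e^{-v}$. It vanishes at $0$ and at $g_0$. Thus $F$ is largest at $g_0$, where $F(g_0)=g_0+\ln(1-s)-sg_0=\kappa$. Finally, $\kappa\ge F(0)=0$. ∥

**Lemma 2.** *Let $c,y\in\mathbb R^n_+$, and let $X_1,\dots,X_n$ be independent 0-1 variables with $\Pr(X_j=0)=e^{-\lambda y_j}$. Then*

$$\Pr(cX\le cy)\ge\frac{e^{-n\kappa-\lambda}}{2n+2}.$$

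**Proof.** For $\theta\ge0$, let $\mu_\theta$ be the product measure on $\{0,1\}^n$ in which coordinate $j$ equals $1$ with probability

$$p_j=\max\{0,\ 1-e^{\kappa+(\theta c_j-\lambda)y_j}\}.$$

Put $g=\theta c_j$ and $h=\lambda y_j$. The definition of $p_j$ and inequality (11) give, respectively,

$$1-p_j\le e^{\kappa+gy_j}\,e^{-h},\qquad p_j\le e^{\kappa+gy_j-g}\,(1-e^{-h}).$$

Multiplying over the coordinates, we obtain

$$\Pr(X=\xi)\ge\mu_\theta(\xi)\,e^{-n\kappa+\theta(c\xi-cy)}\qquad(\xi\in\{0,1\}^n). \tag{12}$$

Let $q(\theta)=\mu_\theta\{\xi\mid c\xi\le cy\}$. If $q(0)\ge\frac12$, then (12) with $\theta=0$ proves the lemma.

Suppose $q(0)<\frac12$. Since $\kappa\ge0$, we have $p_j=0$ whenever $\theta c_j\ge\lambda$. Hence $q(\theta)=1$ for large $\theta$. By continuity, there is a $\theta>0$ with $q(\theta)=\frac12$. Fix this $\theta$.

Take independent samples $Y,Y'$ from $\mu_\theta$. For $0\le i\le n$, let $Z^i$ agree with $Y'$ in the first $i$ coordinates and with $Y$ in the others. Every $Z^i$ has law $\mu_\theta$. Coordinates with $c_j\ge\lambda/\theta$ are zero almost surely, so consecutive costs $cZ^i$ differ by at most $\lambda/\theta$.

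With probability $\frac12$, exactly one of $cZ^0$ and $cZ^n$ is at most $cy$. In that event, some $Z^i$ belongs to

$$W=\{\xi\mid cy-\lambda/\theta\le c\xi\le cy\}.$$

Thus $(n+1)\mu_\theta(W)\ge\frac12$. Summing (12) over $W$ completes the proof. ∥

**Theorem 3.** *If $c\ge0$, $z_F>0$, and every column sum of $A$ is at most $d$, then*

$$\frac{z_C}{z_F}\le2+n\,\psi\!\left(\frac{\ln d+\ln(2n+2)}{n}\right).$$

**Proof.** Let $\rho=z_C/z_F$. We may assume $\rho>2$. By Theorem 2, $\rho\le B(n)\le(n+3)/4$. Hence $s=\sqrt{(\rho-2)/n}$ lies in $(0,\frac12)$. Define $\lambda$ and $\kappa$ by (10).

Let $x$ be optimal for $(F)$, and let $X$ be as in Lemma 2 with $y=(\rho-1)x$. The set $X$ misses any given row with probability at most $e^{-\lambda(\rho-1)}$.

Let $\gamma_i$ be the least cost of an element of row $i$. Then

$$\sum_i\gamma_i\le\sum_i\sum_ja_{ij}c_jx_j\le d\,z_F.$$

Let $R$ be the sum of the $\gamma_i$ over the rows missed by $X$. Its expectation is at most $d\,z_F\,e^{-\lambda(\rho-1)}$.

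Adding a cheapest element of each missed row turns $X$ into a cover, so $cX+R\ge z_C$. Therefore $R\ge z_F$ whenever $cX\le cy=z_C-z_F$. Lemma 2 and Markov's inequality give

$$\frac{e^{-n\kappa-\lambda}}{2n+2}\le\Pr(R\ge z_F)\le d\,e^{-\lambda(\rho-1)}.$$

It follows that

$$\ln d+\ln(2n+2)\ge\lambda(\rho-2)-n\kappa=n(\lambda s^2-\kappa)=n\varphi(s).$$

Dividing by $n$ and applying $\psi$ proves the theorem. ∥

Let $\Gamma(n,d)$ be the supremum of $z_C/z_F$ over all problems $(C)$ with at most $n$ columns and column sums at most $d$. Put

$$G(n,d)=n\,\psi\!\left(\frac{\ln d}{n}\right).$$

The lower bound in the next theorem comes from the usual random construction of Turán systems [6].

**Theorem 4.** *Let $n\ge1$ and $d\ge2$ be integers, and let $n_0=\min\{n,\lceil(\ln d)^3\rceil\}$. Then*

$$G(n,d)-2\ln(n_0+1)-5\ \le\ \Gamma(n,d)\ \le\ G(n,d)+\ln(n_0+1)+5. \tag{13}$$

*The lower bound is met by an unweighted problem with at most $d$ rows.*

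**Proof.** Write $L=\ln d$. We first show that for every integer $q\ge1$ there is an unweighted problem with $q$ columns, at most $d$ rows, and

$$z_C/z_F\ge G(q,d)-2\ln(q+1)-\tfrac12. \tag{14}$$

Define $\sigma\in[0,\frac12]$ by $\sigma^2=\psi\big((L-2\ln(q+1))/q\big)$, and let $k=\lfloor\sigma q\rfloor$. Since $\psi$ is 1-Lipschitz, it suffices to obtain a ratio of at least $q\sigma^2-\frac12$. If $k=0$, this number is negative, and any problem with one row will do.

Suppose $k\ge1$. Then $\sigma>0$, so

$$q\varphi(k/q)\le q\varphi(\sigma)\le L-2\ln(q+1).$$

Choose $d$ rows independently and uniformly among the $k$-subsets of $\{1,\dots,q\}$. A fixed $k$-set misses one such row with probability $\pi=\binom{q-k}{k}\big/\binom qk$. We use the standard estimates

$$\frac{e^{\ell H(k/\ell)}}{\ell+1}\le\binom \ell k\le e^{\ell H(k/\ell)},\qquad H(t)=-t\ln t-(1-t)\ln(1-t).$$

Together with the identity $\varphi(t)=H(t)-(1-t)H\big(t/(1-t)\big)$, they give

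$$\pi\ge\frac{e^{-q\varphi(k/q)}}{q+1}\ge\frac{q+1}{d}.$$

The expected number of $k$-sets that are covers is thus at most $2^qe^{-q-1}<1$. So some choice of rows has $z_C\ge k+1$. The vector $\frac1k\mathbf 1$ shows that $z_F\le q/k$. Hence

$$z_C/z_F\ge k(k+1)/q\ge\sigma(\sigma q-1)\ge q\sigma^2-\tfrac12,$$

which proves (14).

If $n_0=n$, the lower bound in (13) follows from (14) with $q=n$. The upper bound follows from Theorem 3 and the Lipschitz property of $\psi$, after adding zero columns if necessary.

If $n_0<n$, then $n>n_0\ge L^3$. By (9), both $G(n,d)$ and $G(n_0,d)$ lie in $[L-4,L]$. The lower bound then follows from (14) with $q=n_0$, and the upper bound follows from (1). ∥

We close by comparing these estimates with (1) and (2). For $d\ge3$, Theorem 4 gives

$$\Gamma(n,d)=G(n,d)+O(\ln\ln d),$$

with an absolute implied constant. The same formula holds for unweighted problems, and also when $d$ bounds the number of rows. By concavity of $\psi$, the main term has order $\min\{n,\ln d\}$, while the error in (13) is logarithmic in this quantity. Hence $\Gamma(n,d)/G(n,d)\to1$ whenever $n$ and $d$ both tend to infinity.

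The two earlier bounds describe the two ends of this formula. For $d\ge2^n$, we have $G(n,d)=n/4$. For $\ln d=o(n)$, we have

$$G(n,d)=\ln d-(1+o(1))\frac{(\ln d)^{3/2}}{\sqrt n}.$$

Theorem 3 therefore improves on (1) once $\ln d$ grows faster than $n^{1/3}(\ln n)^{2/3}$. For $n\ge(\ln d)^3$ we claim no improvement on (1), and we have not determined the error term in (13) exactly.

Between the two ends, neither earlier bound has the right leading constant, since $\psi(t)<\min\{t,\frac14\}$ for $0<t<\ln2$. For example, when $d=\lfloor e^{n/4}\rfloor$, both (1) and (2) give $n/4+O(1)$. The true worst case is $\psi(\frac14)\,n+O(\ln n)$, where $\psi(\frac14)=0.144\ldots$.
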